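# How Accurate Can a Valid Importance Sampling p-Value Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harrison (2012) made importance sampling p-values valid by including the weight of the observed data. We determine how much any other correction can gain. Competitors must be valid for every target and proposal, with weights reported up to a constant, but may be tuned to the one problem on which they are judged. We assume a continuous test statistic and an i.i.d. Monte Carlo sample of fixed size $n$. Define regret as the probability of missing a rejection of the exact level-$\alpha$ test, weighted by the margin of that rejection. On every such problem, for every $n$ and without moment conditions, the regret of Harrison's self-normalized p-value is within a factor $36/(1-\alpha)^2$ of the best possible. We also find two sharp limits as $n\to\infty$. For weights of finite variance, the mean squared error can be reduced by a factor of exactly $e$. For bounded weights, the unweighted probability of a missed rejection can be reduced by a factor asymptotic to $e\sqrt{\log n/(2\pi)}$, and no more.

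## 1 Introduction

A Monte Carlo p-value should be close to the p-value that it approximates, and rejecting when it is at most $\alpha$ should give a level-$\alpha$ test. Harrison (2012) showed how to secure the second property under importance sampling, however poor the proposal. His simulations also showed that the correction can multiply the mean squared error by nearly ten, and that the error can fall very slowly with the sample size. They do not reveal whether this is a defect of his formula or a cost that every valid method must pay.

Let $X$ have null distribution $P$, let $t$ be a test statistic, and let $p(x)=P\{t\ge t(x)\}$. Draw $Y_1,\dots,Y_n$ i.i.d. from a proposal $Q$, independently of $X$, and put $w=dP/dQ$. Harrison's approximations of $p(X)$ are

$$
\widehat p_*=\frac{w(X)+\sum_{i=1}^n w(Y_i)\mathbb 1\{t(Y_i)\ge t(X)\}}{n+1},\qquad
\widetilde p_*=\frac{(n+1)\,\widehat p_*}{w(X)+\sum_{i=1}^n w(Y_i)} .
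$$

Both are valid for all $P\ll Q$. The second needs the weights only up to a constant.

Here we compare these formulas with all procedures that carry the same guarantee, for statistics without ties. The comparison is made separately on each problem. A competitor may be designed with full knowledge of $P$, $Q$ and the function $p$, so long as it stays valid when the inputs come from another pair of distributions. Without that requirement it could report $p(X)$ and make no error. Our lower bounds therefore measure the cost of validity itself.

We compute this cost, in terms of the regret defined below, to within a factor $36/(1-\alpha)^2$ at every sample size, and show that $\widetilde p_*$ attains it to within the same factor. An analogous result holds for $\widehat p_*$ when the proposal favors the rejection region without concentrating on it. Under moment conditions, we then construct valid p-values that achieve the largest possible asymptotic improvements.

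## 2 Main results

Throughout, $P\ll Q$ are distributions on a measurable space $S$, and $t(X)$ has no atoms under $P$. Thus $U=p(X)$ is uniform. (Ties can be broken by including a uniform variable in the sample point. The results then refer to the enlarged problem.) Write $N=n+1$ and $\boldsymbol Z=(Z_0,\dots,Z_n)=(X,Y_1,\dots,Y_n)$.

A *rule* $q$ is a nonnegative, possibly randomized, function of $\boldsymbol Z$ and of reported weights $W_0,\dots,W_n$. Let $\widetilde{\mathcal V}_n$ be the class of rules satisfying $\Pr(q\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$ whenever

$$
\boldsymbol Z\sim P'\times (Q')^n,\qquad W_i=c\,\frac{dP'}{dQ'}(Z_i),\qquad P'\ll Q',\quad c>0 .
$$

Let $\widehat{\mathcal V}_n$ be the larger class for which this is required only when $c=1$. Harrison's theorems say that $\widetilde p_*\in\widetilde{\mathcal V}_n$ and $\widehat p_*\in\widehat{\mathcal V}_n$.

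Performance is always evaluated at the given pair $(P,Q)$, with $W_i=w(Z_i)$. The *regret* at level $\alpha\in(0,1)$ is

$$
R_\alpha(q)=\mathrm E\big[(\alpha-U)_+\,\mathbb 1\{q>\alpha\}\big].
$$

It is the contribution of level $\alpha$ to the squared overestimation error, since

$$
2\int_0^1R_\alpha(q)\,d\alpha=\mathrm E\big(\min\{q,1\}-U\big)_+^2\le \mathrm E(q-U)^2. \tag{1}
$$

Put $A=\{p<\alpha\}$, $\Delta=(\alpha-p)_+$ and $v=w/N$. Define

$$
\Psi=\int_A\frac{v\Delta}{v+\Delta}\,dP,\qquad
K=\sup\Big\{\int_{A^c}k\,dP:\ 0\le k\le1,\ N\!\int_{A^c}k^2\,dQ\le1\Big\},
$$

and $D_\alpha=\Psi+\alpha^2K^2/(1-\alpha)^2$.

**Theorem 1.** *For every $n\ge0$ and $\alpha\in(0,1)$,*

$$
\frac{(1-\alpha)^2}{9}D_\alpha\ \le\ \inf_{q\in\widetilde{\mathcal V}_n}R_\alpha(q)\ \le\ R_\alpha(\widetilde p_*)\ \le\ 4D_\alpha .
$$

For $\alpha\le0.05$ the two ends differ by a factor below 40.

**Theorem 2.** *For every $n\ge0$ and $\alpha\in(0,1)$, $R_\alpha(\widehat p_*)\le4\Psi$. If $w\le1$ on $A$, then*

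$$
\inf_{q\in\widehat{\mathcal V}_n}R_\alpha(q)\ge\frac{(1-\rho)_+^2}{9}\,\Psi,\qquad \rho=\tfrac32\sqrt{Q(A)\big(Q(A)+1/N\big)} .
$$

If $w\le 1$ on $A$, $Q(A)\le1/4$ and $n\ge5$, then $\rho\le1/2$, so $\widehat p_*$ is optimal within a factor 144, however small $\alpha$ is.

For the sharp constants, define

$$
\eta_\alpha=w\,\big(\mathbb 1\{p<\alpha\}-\alpha\big),\qquad \sigma_\alpha^2=\int\eta_\alpha^2\,dQ,\qquad \bar\sigma^2=\int_0^1\sigma_\alpha^2\,d\alpha .
$$

**Theorem 3.** *Fix $P,Q,t$ with $\int w^2dQ<\infty$. As $n\to\infty$,*

$$
n\,\mathrm E(\widetilde p_*-U)^2\to\bar\sigma^2,\qquad n\inf_{q\in\widetilde{\mathcal V}_n}\mathrm E(q-U)^2\to\frac{\bar\sigma^2}{e}.
$$

**Theorem 4.** *Fix $P,Q,t$ with $w$ bounded, fix $\alpha\in(0,1)$, and let $M_\alpha(q)=\Pr(U<\alpha<q)$. As $n\to\infty$,*

$$
M_\alpha(\widetilde p_*)\sim\frac{\sigma_\alpha}{\sqrt{2\pi n}},\qquad \inf_{q\in\widetilde{\mathcal V}_n}M_\alpha(q)\sim\frac{\sigma_\alpha}{e\sqrt{n\log n}} .
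$$

The Appendix contains the proofs. Theorem 4 shows that the constant-factor comparison in Theorem 1 fails if the margin $(\alpha-U)_+$ is replaced by an indicator. The first limit in each of Theorems 3 and 4 is a standard calculation, and the new content is the second.

For direct sampling, Dwass (1957) and Jöckel (1986) bounded the power lost by the usual Monte Carlo test. Chatterjee and Diaconis (2018) studied the sample size needed by the usual importance sampling estimators. The formula $\widetilde p_*$ also underlies weighted conformal prediction (Tibshirani et al., 2019), where $\sigma_\alpha^2$ appears as the limiting variance of the coverage (Pournaderi, 2026). Zhao (2026) gives problem-specific lower bounds for a different task, the calibration of critical values over nuisance parameters.

Closest to our question are two lines of work on conformal prediction. Li (2026) obtains finite-sample optimality among methods valid under all weighted-exchangeable laws, and shows by example that it does not extend to methods valid only under independent sampling. Theorem 1 concerns this larger kind of class. Without weights, Vovk (2025a, 2025b) showed that independence allows the smallest p-value to drop from $1/(n+1)$ to about $1/(en)$, and he limited such gains through e-values. His factor $e$ multiplies the evidence itself. A bound of that kind does not constrain the errors of order $n^{-1/2}$ treated in Theorems 3 and 4.

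## 3 Practical considerations

The two terms of $D_\alpha$ correspond to two possibilities that $n$ samples cannot exclude. The rejection region may have more null probability than it appears to have, which gives $\Psi$. Its complement may have less, which gives $K$. Within a factor of two, $\Psi$ equals $\int_A\min\{v,\Delta\}\,dP$. Each point of the rejection region is thus charged its weight divided by $N$, capped at its margin.

By Cauchy–Schwarz, $K^2\le\int v\,dP$. Applying the same inequality only on $\{v\le1\}$ gives a bound that needs no moments:

$$
\Psi\le\Gamma,\qquad K^2\le4\Gamma,\qquad\text{where }\ \Gamma=\int\min\{v,1\}\,dP. \tag{2}
$$

The lower bounds also limit power. Suppose that an alternative has density $f(p(x))$ with respect to $P$, where $f$ is decreasing, convex and differentiable. A valid rule falls short of the exact test's power by

$$
\mathrm E\big[(f(U)-f(\alpha))(\mathbb 1\{U<\alpha\}-\mathbb 1\{q\le\alpha\})\big]+f(\alpha)\big(\alpha-\Pr(q\le\alpha)\big)\ \ge\ |f'(\alpha)|\,R_\alpha(q).
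$$

The rules that attain the limits in Theorems 3 and 4 are exactly valid. However, they are built from $P$ and $Q$, and our construction needs very large $n$. Their purpose is to show that the lower bounds cannot be raised.

## 4 Applications

### 4.1 Mismatched Gaussians

Let $P$ be standard normal, let $Q$ be centered normal with variance $s^2<1/2$, and take $t(x)=x$. With $\gamma=s^2/(1-s^2)<1$ we have $w(x)=se^{x^2/(2\gamma)}$, so $P(w>z)\asymp z^{-\gamma}(\log z)^{-1/2}$ as $z\to\infty$. Hence

$$
\Gamma=N^{-1}\int_0^NP(w>z)\,dz\asymp P(w>N).
$$

For large $N$, the right half of $\{w>N\}$ has $v>1$ and $\Delta\ge\alpha/2$, so $\Psi$ is of this order too. By (2) and Theorem 1, at each fixed level both the optimal regret in $\widetilde{\mathcal V}_n$ and that of $\widetilde p_*$ have order $n^{-\gamma}(\log n)^{-1/2}$. By (1), no rule in $\widetilde{\mathcal V}_n$ has mean squared error of smaller order.

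For $s=0.2$ the exponent is $1/24$. In this case Harrison found that the mean squared error of $\widetilde p_*$ fell only from 0.237 to 0.133 as $n$ grew from $10$ to $10^5$.

### 4.2 The cost of validity can be unbounded

Let $P$ be uniform on $[0,1]$, $t(x)=-x$, $n\ge16$ and $\delta=n^{-1/2}$. Let $Q$ spread mass $n^{-2}$ uniformly on $[0,\delta]$ and the rest uniformly on $(\delta,1]$.

With probability at least $1-1/n$ no $Y_i$ lies in $[0,\delta]$. Given that event and $X$, the uncorrected self-normalized estimate has bias at most $\delta$ and variance at most $1/(4n)$. Its mean squared error is therefore at most $3/n$.

On the other hand, $\Psi\ge\delta/5$ for $\alpha\in[1/2,3/4]$. By Theorem 1 and (1), every rule in $\widetilde{\mathcal V}_n$ has mean squared error at least a constant times $n^{-1/2}$.

### 4.3 One proposal for many levels

In multiple testing the relevant level may be unknown when $Q$ is chosen. Consider the levels $\alpha_j=2^{-j}$, $1\le j\le J$.

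For any $Q$, one of the disjoint bands $\{\alpha_j/4<p\le\alpha_j/2\}$ has $Q$-probability at most $1/J$. Cauchy–Schwarz on that band gives $(\alpha_j/4)^2\le\Psi\,(N/J+1/2)$ at level $\alpha_j$.

Conversely, take the defensive mixture $Q=\frac12P+\frac1{2J}\sum_jP(\cdot\mid p<\alpha_j)$, in the manner of Hesterberg (1995). It has $w\le2$ everywhere and $w\le2J\alpha_j$ on $\{p<\alpha_j\}$. Thus $D_{\alpha_j}\le(2J+8)\alpha_j^2/N$. Theorem 1 now gives

$$
\frac{J}{576\,(N+J)}\ \le\ \inf_Q\ \inf_{q\in\widetilde{\mathcal V}_n}\ \max_{j\le J}\frac{R_{\alpha_j}(q)}{\alpha_j^2}\ \le\ \frac{40J}{N}.
$$

So keeping $R_\alpha/\alpha^2$ below a small constant at all these levels requires a sample of order $\log(1/\alpha_J)$, and that order suffices.

## 5 Discussion

In regret, at conventional levels, no valid use of the same sample and unnormalized weights improves on $\widetilde p_*$ by more than an absolute factor. Larger gains require a better proposal, more samples, or additional knowledge that narrows the set of problems on which validity is needed.

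We do not claim that the finite-sample constants are sharp. The results also leave aside sequential sampling, proposals that depend on $X$, and exactly known weights outside the conditions of Theorem 2.

## Appendix A: Proofs

Let $Y_0$ be one more independent draw from $Q$, and put $\boldsymbol Y=(Y_0,\dots,Y_n)$. Write $v_i=v(Y_i)$, $u_i=p(Y_i)$ and $F(u)=\sum_{i=0}^nv_i\mathbb 1\{u_i\le u\}$.

We use two lemmas from the appendix of Harrison (2012). First, if $\boldsymbol Y^k$ is $\boldsymbol Y$ with entries $0$ and $k$ exchanged, then for measurable $f\ge0$,

$$
\mathrm Ef(\boldsymbol Z)=\mathrm E\sum_{k=0}^nv_kf(\boldsymbol Y^k). \tag{3}
$$

Second, for any numbers $t_i$ and any nonnegative $v_i$ and $b$,

$$
\sum_kv_k\mathbb 1\Big\{\sum_iv_i\mathbb 1\{t_i\ge t_k\}\le b\Big\}\le b. \tag{4}
$$

Almost surely, the points with $v_i>0$ have distinct $u_i$, none equal to $\alpha$. For those points, $\widehat p_*(\boldsymbol Y^k)=F(u_k)$ and $\widetilde p_*(\boldsymbol Y^k)=F(u_k)/F(1)$.

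### A.1 Proof of Theorem 1

The lower bound uses a change of measure followed by Cauchy–Schwarz, as in the constrained risk inequality of Brown and Low (1996). Here the constraint is validity, and the law of $X$ changes together with that of the sample.

Let $h\ge0$ be bounded and vanish off $A$. Let $0\le k\le1$ vanish on $A$, and put $g=1+h-k$. For a rule $q$ with reported weights $w(Z_i)$, define

$$
a(x)=\Pr(q>\alpha\mid X=x,Y_1,\dots,Y_n),\qquad L=\prod_{i=1}^n\frac{g(Y_i)}{\int g\,dQ},\qquad I=\mathrm E\Big[L\int_Ag\,a\,dP\Big].
$$

**Lemma 5.** *(a) If $q\in\widetilde{\mathcal V}_n$, then $I\ge(1-\alpha)\int h\,dP+\alpha\int k\,dP$.*

*(b) Let $r_1^2=N\int(h^2+k^2)\,dQ$ and $r_2^2=\int_A(h^2/\Delta)\,dP$. If $\kappa>0$ and $r_1^2+r_2^2/\kappa\le1$, then every rule satisfies $I^2\le2e^{1+\kappa/2}R_\alpha(q)$.*

*Proof.* (a) The distributions $P'\propto gP$ and $Q'\propto gQ$ have $dP'/dQ'\propto w$. Validity for this pair implies

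$$
\mathrm E\Big[L\int_Ag(1-a)\,dP\Big]\le\alpha\int g\,dP .
$$

The left side is $\alpha+\int h\,dP-I$, and the right side is $\alpha(1+\int h\,dP-\int k\,dP)$.

(b) Put $H=\int_A\Delta\,a\,dP$, so that $\mathrm EH=R_\alpha(q)$. The image under $\Delta$ of $P$ restricted to $A$ is Lebesgue measure on $(0,\alpha)$. Since $0\le a\le1$, it follows that $H\ge\frac12(\int_Aa\,dP)^2$. Cauchy–Schwarz gives $\int ha\,dP\le r_2\sqrt H$. Therefore

$$
I^2\le(\sqrt2+r_2)^2\,\mathrm EL^2\;R_\alpha(q).
$$

Next,

$$
1-\frac{(\int g\,dQ)^2}{\int g^2dQ}=\min_c\int(1-cg)^2dQ\le\frac{r_1^2}N .
$$

For $n\ge1$ this gives $\mathrm EL^2\le(1-r_1^2/N)^{-n}\le\exp\{nr_1^2/(N-r_1^2)\}\le e^{r_1^2}$. For $n=0$ we have $L=1$. Finally,

$$
(\sqrt2+r_2)^2e^{r_1^2}\le2\exp\{\sqrt2r_2+1-r_2^2/\kappa\}\le2e^{1+\kappa/2}.\qquad\square
$$

Let $\psi_\kappa=\kappa v\Delta/(v+\kappa\Delta)$ on $A$ and zero elsewhere. Let $\Psi_\kappa=\int\psi_\kappa\,dP>0$, so that $\Psi_1=\Psi$. Take $h=c_1\psi_\kappa/\sqrt{\Psi_\kappa}$ and $k=c_2k_0\mathbb 1_{A^c}$, where $k_0$ is feasible in the definition of $K$, $c_1,c_2\ge0$ and $c_1^2+c_2^2=1$. Because

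$$
N\int h^2dQ+\frac{r_2^2}{\kappa}=\int_Ah^2\Big(\frac1v+\frac1{\kappa\Delta}\Big)dP=c_1^2,
$$

both parts of Lemma 5 apply. Optimizing over $c_1,c_2,k_0$ gives

$$
R_\alpha(q)\ge\frac{(1-\alpha)^2\Psi_\kappa+\alpha^2K^2}{2e^{1+\kappa/2}}\qquad\text{for all }q\in\widetilde{\mathcal V}_n,\ \kappa>0. \tag{5}
$$

The lower bound follows with $\kappa=1$, since $2e^{3/2}<9$. For the upper bound we need a second lemma.

**Lemma 6.** *For any nonnegative random variable $b$,*

$$
\mathrm E\sum_{i=0}^nv_i(\alpha-u_i)_+\mathbb 1\{F(u_i)>b\}\le4\Psi+4\,\mathrm E(\alpha-b)_+^2 .
$$

*Proof.* Suppose that the sum is positive. Let $u_*$ be the smallest $u_i$ among its positive terms, let $v_*$ be the corresponding $v_i$, and put $\tau=\alpha-u_*$. Since $F(u_*)>b$, the sum equals

$$
\int_0^\tau\big(F(\alpha-s)-F(u_*)+v_*\big)ds\ \le\ \int_0^\tau\Big(F(\alpha-s)-b+\frac{3s}8\Big)ds+v_*\tau-\frac{3\tau^2}{16}.
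$$

In all cases, then, the sum is at most $T_1+T_2+T_3$, where

$$
T_1=\int_0^\alpha\Big(F(\alpha-s)-(\alpha-s)-\frac s2\Big)_+ds,\qquad T_2=\int_0^\infty\Big(\alpha-b-\frac s8\Big)_+ds=4(\alpha-b)_+^2,
$$

$$
T_3=\sum_{i=0}^n\Big(v_i\Delta(Y_i)-\frac{3\Delta(Y_i)^2}{16}\Big)_+ .
$$

We have $\mathrm ET_3=\int_A\big(\Delta-3\Delta^2/(16v)\big)_+dP$. With $z=\Delta/v$, the ratio of this integrand to $\psi_1$ is $(1-3z/16)_+(1+z)\le361/192$. So $\mathrm ET_3\le2\Psi$.

For $T_1$, write $F(\alpha-s)=F_1(s)+F_2(s)$, where $F_1$ collects the points with $v\le\Delta$ and $F_2$ the others. Since $\mathrm EF_1(s)\le\alpha-s$, the integrand of $T_1$ is at most

$$
F_2(s)+\big(F_1(s)-\mathrm EF_1(s)-s/2\big)_+ .
$$

The first term contributes $\int_0^\alpha\mathrm EF_2(s)\,ds=\int_{A\cap\{v>\Delta\}}\Delta\,dP$.

To bound the second term we pass to a Poisson process. For convex $\varphi$ and $y,y'\ge0$,

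$$
\varphi(x+y+y')-\varphi(x+y)-\varphi(x+y')+\varphi(x)\ge0 .
$$

Hence the expectation of $\varphi$ at a sum of $j$ i.i.d. nonnegative variables is convex in $j$. By Jensen's inequality, replacing the $N$ sample points by a Poisson process of intensity $NQ$ can only increase the expectation of the second term.

In that process, the points with $v\le\Delta<s$ are independent of those in $F_1(s)$. Adding their centered sum inside the positive part can only increase the expectation further, again by Jensen's inequality. Thus

$$
\mathrm E\big(F_1(s)-\mathrm EF_1(s)-s/2\big)_+\le\mathrm E(C-s/2)_+,
$$

where $C$ is the centered Poisson sum of $v$ over $A\cap\{v\le\Delta\}$, which does not depend on $s$. The right side integrates over $s>0$ to

$$
\mathrm EC_+^2\le\operatorname{Var}C=\int_{A\cap\{v\le\Delta\}}v\,dP .
$$

Altogether $\mathrm ET_1\le\int_A\min\{v,\Delta\}\,dP\le2\Psi$. $\square$

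Let $O=\sum_iv_i\mathbb 1\{u_i\ge\alpha\}$, so that $\mathrm EO=1-\alpha$. If $u_i<\alpha$ and $F(u_i)>\alpha F(1)$, then $F(u_i)>\alpha O/(1-\alpha)$. By (3) and Lemma 6 with $b=\alpha O/(1-\alpha)$,

$$
R_\alpha(\widetilde p_*)\le4\Psi+\frac{4\alpha^2}{(1-\alpha)^2}\,\mathrm E(\mathrm EO-O)_+^2 .
$$

It remains to show that $\|(\mathrm EO-O)_+\|_2\le K$. If $NQ(A^c\cap\{v>0\})\le1$, then $K=1-\alpha$ and this is clear.

Otherwise, by continuity, some $c>0$ makes $k=\min\{1,v/c\}\mathbb 1_{A^c}$ satisfy $N\int k^2dQ=1$. The sum $O'=c\sum_ik(Y_i)$ is at most $O$ and has standard deviation at most $c$. On $A^c$ we have $kv=ck^2+(v-c)_+$. Therefore

$$
\|(\mathrm EO-O)_+\|_2\le c+\mathrm E(O-O')=c+N\!\int_{A^c}(v-c)_+\,dQ=\int k\,dP\le K .
$$

This proves Theorem 1.

### A.2 Proof of Theorem 2

The upper bound follows from (3) and Lemma 6 with $b=\alpha$.

For the lower bound take $h=\psi_1/\sqrt\Psi$, $k=0$ and $Q'=gQ/\int g\,dQ$. Since $w\le1$ on $A$, we have $\int w\,dQ'\le1$. We put the missing mass where the sample will not find it, a device that goes back to Bahadur and Savage (1956).

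For large $j$, the set $S_j=\{p>1-1/j,\ w>0\}$ is disjoint from $A$, and $0<Q'(S_j)\to0$. Choose $c_j\ge0$ so that $w_j=w+c_j\mathbb 1_{S_j}$ integrates to one under $Q'$. Apply validity to the pair $(w_jQ',Q')$, keeping only the event that $X\in A$ and no $Y_i$ lies in $S_j$. On this event the reported weights agree with $w$. Letting $j\to\infty$ gives $\mathrm E[L\int_Ag(1-a)\,dP]\le\alpha\int g\,dQ$. Hence

$$
I\ge\int h\,dP-\alpha\int h\,dQ\ge\sqrt\Psi-\alpha\sqrt{Q(A)/N},
$$

where the last step uses $N\int h^2dQ\le1$. By Cauchy–Schwarz,

$$
\Big(\frac{2\alpha}3\Big)^2=\Big(\int_A\sqrt{\Delta/\alpha}\,dP\Big)^2\le\Psi\int_A\frac\Delta\alpha\Big(\frac1v+\frac1\Delta\Big)dP\le\Psi\,\big(NQ(A)+1\big).
$$

Thus $I\ge(1-\rho)\sqrt\Psi$, and Lemma 5(b) with $\kappa=1$ finishes the proof.

### A.3 A family of valid rules

We let the level at which $\widetilde p_*$ is used depend on the unordered sample. The idea is related to Vovk's (2025a) factorization of e-values into an exchangeable part and a permutation-invariant part.

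**Lemma 7.** *For $\boldsymbol z\in S^N$, let $\beta_{\boldsymbol z}$ be an increasing bijection of $[0,1]$ that is measurable and permutation invariant in $\boldsymbol z$. Suppose that $\mathrm E\beta_{\boldsymbol Z}(\alpha)\le\alpha$ for all $\alpha$, under every law $P'\times(Q')^n$. Then $\beta_{\boldsymbol Z}^{-1}(\widetilde p_*)\in\widetilde{\mathcal V}_n$.*

*Proof.* For any pair $P'\ll Q'$, apply (3), then (4), then (3) again, with the weights of that pair:

$$
\Pr\big(\widetilde p_*\le\beta_{\boldsymbol Z}(\alpha)\big)\le\mathrm E\Big[\beta_{\boldsymbol Y}(\alpha)\sum_kv_k\Big]=\mathrm E\beta_{\boldsymbol Z}(\alpha)\le\alpha.\qquad\square
$$

To motivate the choice of $\beta$, suppose that $G$ is normal with mean $\mu$ and variance one. Then $\mathrm E(G-e^{G-3/2})=\mu-e^{\mu-1}\le0$ for every $\mu$. We need a bounded version of this statistic whose mean is nonpositive under every sampling law.

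Fix $0<\epsilon<1/8$, and put $\ell=\log N$ and $T=N^{1/2-\epsilon}$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to one on $[0,1-5\epsilon]$ and to zero on $[1-4\epsilon,\infty)$. Given a measurable $\xi$ with $|\xi|\le\ell$, which may depend on $N$, define these symmetric functions of $\boldsymbol z$:

$$
G=\sum_{i=0}^n\frac{\xi(z_i)}{\sqrt N},\qquad\Lambda=\prod_{i=0}^n\Big(1+\frac{\xi(z_i)}{\sqrt N}\Big),\qquad\hat s=\sum_{i=0}^n\frac{\xi(z_i)^2}{N\ell},
$$

$$
B_0=\max\{G-\Lambda/e,\,-T\},\qquad B=\chi(\hat s)B_0-1/\ell .
$$

**Lemma 8.** *(a) For all $N$ beyond a threshold depending only on $\epsilon$ and $\chi$, we have $|B|\le T+1$, and $\mathrm EB\le0$ under every law $P'\times(Q')^n$.*

*(b) If $\int\xi\,dQ=0$ and $\int\xi^2dQ\le(1-5\epsilon)\ell$, then $B-G+\Lambda/e\to0$ in $L^1$ under $Q^N$.*

*(c) If $\xi$ is a fixed bounded function with $\int\xi\,dQ=0$, then $B-G+\Lambda/e\to0$ in $L^2$ under $P\times Q^n$.*

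*Proof.* (a) All estimates below hold for large $N$, uniformly in $\xi$, $P'$ and $Q'$. From $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ we get $\Lambda\ge e^{G-\ell^2}$. Since $e^x\ge\max\{0,2x\}$,

$$
G-\Lambda/e\le2\ell^2+2-|G|. \tag{6}
$$

In particular $|B_0|\le T$. Let $s=\mathrm E\hat s$. The standard deviation of $\hat s$ is at most $\ell/\sqrt N$, so

$$
\mathrm E\big|(\chi(\hat s)-\chi(s))B_0\big|=O(\ell N^{-\epsilon}). \tag{7}
$$

It therefore suffices to prove $\mathrm EB_0\le o(1/\ell)$ when $s\le1-4\epsilon$. In that case $\operatorname{Var}G\le\ell$. Put $\mu=\mathrm EG$.

If $|\mu|\ge3\ell^2$, then (6) gives $B_0\le2-\ell^2+|G-\mu|$, which has negative mean.

Suppose instead that $|\mu|<3\ell^2$, and put $\mu_i=\mathrm E\xi(Z_i)/\sqrt N$. We have $|\mu_0|\le\ell/\sqrt N$ and $\mu_i=(\mu-\mu_0)/n$ for $i\ge1$. So $\delta=\sum_i\mu_i^2=O(\ell^4/N)$, and

$$
\mathrm E\Lambda/e\ge e^{\mu-\delta-1}\ge(\mu-\delta)_+ .
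$$

Write $\Lambda_0=\Lambda/\mathrm E\Lambda=\prod_i(1+x_i)$, where $x_i=(\xi(Z_i)/\sqrt N-\mu_i)/(1+\mu_i)$. The $x_i$ are independent, centered and uniformly $o(1)$, with $\sum_i\mathrm Ex_i^2\le(1+o(1))s\ell$. Taylor's theorem gives

$$
\mathrm E\Lambda_0^{1+\epsilon}\le\exp\big\{(1+o(1))\,\epsilon(1+\epsilon)s\ell/2\big\}\le N^{\epsilon(1-3\epsilon)/2}.
$$

For any $0\le\nu\le3\ell^2$, splitting $T$ into two halves shows that

$$
\mathrm E(\nu\Lambda_0-G-T)_+\le\frac{\mathrm EG^2}{T}+\frac{\nu^{1+\epsilon}\,\mathrm E\Lambda_0^{1+\epsilon}}{(T/2)^\epsilon}=O\big(\ell^4N^{-\epsilon^2/2}\big). \tag{8}
$$

Take $\nu=(\mu-\delta)_+$. Then $\Lambda/e\ge\nu\Lambda_0$, so

$$
B_0\le G-\nu\Lambda_0+(\nu\Lambda_0-G-T)_+ .
$$

The mean of the right side is at most $\delta+O(\ell^4N^{-\epsilon^2/2})=o(1/\ell)$.

(b) Here $\chi(s)=1$, $\mu=0$ and $\Lambda_0=\Lambda$. Apply (7), and (8) with $\nu=1/e$.

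(c) For large $N$, $\chi(\hat s)=1$ identically. Since $0\le\Lambda\le e^G$, Hoeffding's lemma shows that $G-\Lambda/e$ is bounded in $L^4$. The effect of truncating it at $-T$ therefore vanishes in $L^2$. $\square$

### A.4 Proof of Theorem 3

*The error of $\widetilde p_*$.* Write $\mathbb G(f)=N^{-1/2}\sum_{i=1}^nf(Y_i)$ and $\Sigma=\sum_{i=1}^nw(Y_i)$. Almost surely,

$$
\sqrt N(\widetilde p_*-U)=\frac{\sqrt N(1-U)w(X)}{w(X)+\Sigma}+\frac N{w(X)+\Sigma}\,\mathbb G(\eta_U).
$$

By the central limit theorem given $U$, $\mathbb G(\eta_U)$ converges in law to a variable with second moment $\bar\sigma^2$. Its own second moment is $n\bar\sigma^2/N$, so its square is uniformly integrable.

A Chernoff bound using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\Pr(\Sigma<n/2)\le\exp\{-n/(8\int w^2dQ)\}$. Since $|\widetilde p_*-U|\le1$, that event is negligible. Off it, the square of the first term tends to zero and is dominated by the integrable variable $w(X)$. The coefficient of $\mathbb G(\eta_U)$ is then bounded, and it tends to one in probability. Hence

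$$
\big\|\sqrt N(\widetilde p_*-U)-\mathbb G(\eta_U)\big\|_2\to0, \tag{9}
$$

which proves the first limit.

*Lower bound.* By monotone convergence, $N\Psi_\kappa\to\int_Aw\,dP$. Put $\omega=\int_{A^c}w\,dP$. The function $k=\min\{1,w/\sqrt{N\omega}\}$ is feasible for $K$, which gives $\liminf NK^2\ge\omega$. Also

$$
\sigma_\alpha^2=(1-\alpha)^2\int_Aw\,dP+\alpha^2\omega .
$$

Now (1), (5) and Fatou's lemma yield $\liminf N\inf_q\mathrm E(q-U)^2\ge\bar\sigma^2e^{-1-\kappa/2}$. Let $\kappa\to0$.

*Upper bound.* Fix $\zeta>0$. The map $\alpha\mapsto\eta_\alpha$ is continuous from $[0,1]$ into the mean-zero subspace of $L^2(Q)$, and it vanishes at both ends. Take a grid $0=\alpha_0<\dots<\alpha_J=1$ with piecewise linear hat functions $\lambda_j$, and put $\phi_j=\sigma_{\alpha_j}\lambda_j$ for $0<j<J$. Approximate each $\eta_{\alpha_j}/\sigma_{\alpha_j}$ by a bounded $\xi_j$ with $\int\xi_j\,dQ=0$ and $\int\xi_j^2\,dQ\le1$. With a fine enough grid and close enough approximations, for all $\alpha$,

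$$
\Big\|\eta_\alpha-\sum_j\phi_j(\alpha)\xi_j\Big\|_{L^2(Q)}\le\zeta,\qquad\sum_j\phi_j(\alpha)\le\sigma_\alpha+\zeta .
$$

Build $G_j,\Lambda_j,B_j$ from $\xi_j$ with $\epsilon=1/10$, and set

$$
\beta(\alpha)=\alpha+N^{-1/2}\sum_j\phi_j(\alpha)B_j .
$$

This function fixes $0$ and $1$, and its slope is $1+O(N^{-1/10})$ uniformly in the sample. By Lemmas 7 and 8(a), $q=\beta^{-1}(\widetilde p_*)$ belongs to $\widetilde{\mathcal V}_n$ for large $n$. Moreover $|q-U|\le(1+o(1))|\widetilde p_*-\beta(U)|$.

By (9), Lemma 8(c) and $G_j=\mathbb G(\xi_j)+O(N^{-1/2})$,

$$
\sqrt N\big(\widetilde p_*-\beta(U)\big)=\mathbb G\Big(\eta_U-\sum_j\phi_j(U)\xi_j\Big)+\frac1e\sum_j\phi_j(U)\Lambda_j+o_{L^2}(1).
$$

The first term has $L^2$ norm at most $\zeta$. Uniformly in $X$,

$$
\mathrm E(\Lambda_j^2\mid X)\le(1+o(1))(1+1/N)^n\le e+o(1).
$$

Minkowski's inequality given $X$ then bounds the norm of the second term by $e^{-1/2}(\bar\sigma+\zeta)+o(1)$. Letting $\zeta\to0$ proves Theorem 3.

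### A.5 Proof of Theorem 4

Write $\eta=\eta_\alpha$, $\sigma=\sigma_\alpha>0$ and $\ell=\log N$.

*The error of $\widetilde p_*$.* For $b\ge0$, the sum $\sum_iv_i\mathbb 1\{u_i<\alpha,\,F(u_i)>b\}$ lies between $(F(\alpha)-b)_+$ and $(F(\alpha)-b)_++\max_iv_i$. By (3), any rule $q=\beta^{-1}(\widetilde p_*)$ of the form in Lemma 7 therefore has

$$
M_\alpha(q)=\mathrm E\big(F(\alpha)-\beta_{\boldsymbol Y}(\alpha)F(1)\big)_++O(1/N). \tag{10}
$$

Almost surely $F(\alpha)-\alpha F(1)=N^{-1}\sum_{i=0}^n\eta(Y_i)$. Taking $\beta$ to be the identity, the first assertion follows from the central limit theorem and uniform integrability.

*Upper bound.* Take $\xi=c\eta$ with $c=\sqrt{(1-5\epsilon)\ell}/\sigma$. Then $|\xi|\le\ell$ for large $N$. Let $\beta$ interpolate linearly between the values

$$
\beta(0)=0,\qquad\beta(\alpha)=\alpha+\frac B{c\sqrt N},\qquad\beta(1)=1 .
$$

By Lemmas 7 and 8(a), the resulting rule $q$ belongs to $\widetilde{\mathcal V}_n$ for large $n$. Evaluated at $\boldsymbol Y$,

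$$
c\sqrt N\big(F(\alpha)-\beta(\alpha)F(1)\big)=(G-B)+B\big(1-F(1)\big).
$$

Lemma 8(b) and $\mathrm E\Lambda=1$ give $\mathrm E|G-B|\to1/e$. The last term has $L^1$ norm $O(T/\sqrt N)=o(1)$. By (10),

$$
\limsup\sqrt{N\ell}\,M_\alpha(q)\le\frac{\sigma}{e\sqrt{1-5\epsilon}},
$$

and $\epsilon$ can be taken arbitrarily small.

*Lower bound.* Put $\theta=1/(\sigma\sqrt{N\ell})$ and $g=1+\theta\eta$. This corresponds to $h=\theta(1-\alpha)w\mathbb 1_A$ and $k=\theta\alpha w\mathbb 1_{A^c}$, and $k\le1$ for large $N$. For every $q\in\widetilde{\mathcal V}_n$, Lemma 5(a) gives $I\ge m$, where $m=\theta\sigma^2=\sigma/\sqrt{N\ell}$.

The variable $\int_Aa\,dP$ lies in $[0,1]$ and has mean $M_\alpha(q)$. Hölder's inequality with exponent $\ell$ therefore gives

$$
m\le(\sup g)\,\|L\|_\ell\,M_\alpha(q)^{1-1/\ell}.
$$

The function $\eta$ is bounded with $Q$-mean zero, and $\ell\theta\to0$. Hence $\sup g\to1$, $\int g\,dQ=1$ and

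$$
\int g^\ell dQ=1+(1+o(1))\frac{\ell}{2N},
$$

so $\|L\|_\ell\to e^{1/2}$. Also $m^{1/(\ell-1)}\to e^{-1/2}$. It follows that, uniformly in $q$,

$$
M_\alpha(q)\ge\big((1-o(1))\,e^{-1/2}m\big)^{1+1/(\ell-1)}=(1-o(1))\,\frac me .
$$

This proves Theorem 4.
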